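\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\pred}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Fast and minimax-optimal nearest neighbors in every norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Efremenko, Kontorovich and Noivirt used locality-sensitive hashing to classify in $\R^d$ with query time $O(d\log n)$ and excess risk $O(n^{-\alpha/(2d+6)})$, where $\alpha$ is the H\"older exponent. We construct a hashing classifier that works under an arbitrary norm and attains the minimax rate $O(n^{-\alpha/(2\alpha+D)})$, where $D$ is the intrinsic dimension of the data. The constant depends on neither $d$ nor the norm. A query costs $O(D\log(2D/\alpha))$ inner products, whatever the sample size. For fixed $D$ and $\alpha$, training takes time $O(dn)$ and a query takes time $O(d)$. We prove that this number of inner products is optimal up to an absolute constant. We also determine the best rate exponent attainable in all norms with $k$ rounds of $n^{o(1)}$ linear measurements: it is $\min\{\frac{\alpha}{2\alpha+D},\frac{\alpha}{D}(1-(\frac{D}{D+2})^k)\}$.
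\end{abstract}

\section{Introduction}

Nearest neighbor rules have been studied since the early days of pattern recognition \citep{CH67,Stone77}. They let the user choose the distance: a transportation norm for histograms, say, or the operator norm for matrices. Their accuracy is then governed by the intrinsic dimension of the data under that distance. The drawback is the cost of prediction. Even with a good search structure, the number of distances computed per query grows with the sample size and is exponential in the intrinsic dimension.

Hashing avoids the search. One evaluates a few linear functionals at the query, rounds them, and looks up a label. \citet{EKN} proved that this is Bayes-consistent when the functionals come from the locality-sensitive hash (LSH) family of \citet{DIIM04}. On $[0,1]^d$, their classifier has training time $O(dn\log n)$, query time $O(d\log n)$ and excess risk $O(n^{-\alpha/(2d+6)})$. They asked whether the minimax rate is possible with this query time. Their hash family is built on $p$-stable distributions, which exist only for $p\le2$.

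This paper determines how many linear functionals minimax classification requires when both the norm and the ambient dimension are arbitrary.

\paragraph{Our contribution.}
The answer is $\Theta(D\log(2D/\alpha))$, where $D$ is the intrinsic dimension. The upper bound comes from a shallow tree of data-dependent hash functions. It improves the rate, the training time and the query time of \citet{EKN} as functions of $n$, and it gives fast rates under a margin condition. The lower bound follows from an exact trade-off between the rate exponent and the number of adaptive rounds. That trade-off also shows that a single round of hashing is in general not enough, even if the functionals are learned from the data.

\paragraph{Related work.}
Minimax rates under smoothness and margin conditions are due to \citet{AT07}, and \citet{CD14} established such rates for $k$-NN in metric spaces. For fixed $d$, the classical histogram rule \citep{DGL96} already has rate $n^{-\alpha/(2\alpha+d)}$ and query time $O(d)$. The difficulty lies in obtaining guarantees that are free of $d$.

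The closest results of that kind use hierarchies of nets \citep{KL04,BKL06}. \citet{Kpo09} and \citet{KV17} obtain minimax rates in the doubling dimension with $2^{O(D)}\log n$ distance evaluations per query; see also \citet{GKK14}. To our knowledge, this was the best query cost known for general norms. In Euclidean space, random projection trees give rates with $O(D\log D)$ in place of $D$ \citep{KD12}, and \citet{RB17} obtain minimax rates on manifolds by approximate neighbor search after a random projection.

On the purely algorithmic side, \citet{ANNRW18} give approximate neighbor search for general norms, with query time a small power of $n$. \citet{HNSVW25} and \citet{WZ26} remove $d$ from the query time in $\ell_p$, at a cost at least linear in $n$. These works concern worst-case data and do not study classification risk.

Several of our tools have earlier sources. Random combinations of norming functionals were used by \citet{HK99} and \citet{Rob09} to embed finite-dimensional subsets of Banach spaces. Overlapping buckets appear in spill trees \citep{LMGY04}, and our grouping of pairs follows the well-separated pairs of \citet{CK95}. Round-by-round localization, and lower bounds that hide a spike in Gaussian noise, come from adaptive sparse recovery \citep{IPW11,PW13}.

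\paragraph{Paper outline.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:learner} describes the learner. The theorems are proved in Sections~\ref{sec:pf-hash}--\ref{sec:pf-main}, and two lemmas in the appendices.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Learning model.}
Let $\nrm{\cdot}$ be any norm on $\R^d$, with closed balls $B(x,r)$. The sample $S$ consists of $n\ge3$ independent copies of $(X,Y)\in\R^d\times\{0,1\}$. We write $\log=\log_2$ and $\ell=\lceil\log n\rceil$. The law $\mu$ of $X$ has bounded support $\X$, and the norm is scaled so that $\X$ has diameter at most $1$. Put $\eta(x)=\P(Y=1\mid X=x)$, $\psi=2\eta-1$ and $h^*=\pred{\psi>0}$. The excess risk of a classifier $h$ is
\[
\Ex(h)=\P(h(X)\ne Y)-\P(h^*(X)\ne Y)=\int|\psi|\,\pred{h\ne h^*}\,d\mu .
\]
We use the following conditions, where $0<\alpha\le1$ and $\beta\ge0$.
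\begin{itemize}
\item \emph{Smoothness:} $|\eta(x)-\eta(x')|\le L\nrm{x-x'}^\alpha$ for all $x,x'\in\X$.
\item \emph{Margin:} $\mu\{|\psi|\le t\}\le bt^\beta$ for all $t>0$. This always holds with $\beta=0$, $b=1$.
\item \emph{Strong density:} $\mu(B(x,r))\ge c_0r^D$ for all $x\in\X$ and $0<r\le1$.
\end{itemize}

\paragraph{Intrinsic dimension.}
A set is \emph{$r$-separated} if all distances between distinct points exceed $r$. An \emph{$r$-net} is a maximal $r$-separated subset. For $\kappa,D\ge1$, a set is \emph{$(\kappa,D)$-homogeneous} if, whenever $0<r\le R$, each of its $r$-separated subsets of diameter at most $R$ has at most $\kappa(R/r)^D$ points. A set of doubling dimension $D$ is $(2^{O(D)},D)$-homogeneous. By comparing volumes, every subset of $\R^d$ is $(3^d,d)$-homogeneous.

\paragraph{Linear measurements.}
For $z\in\R^d$, let $\phi_z$ be a \emph{norming functional}: a linear functional with $\phi_z(z)=\nrm z$ and $|\phi_z(x)|\le\nrm x$ for all $x$. We work on a real RAM with rounding and uniform random numbers. During training, an oracle returns $\nrm z$ and $\phi_z$. A call is charged $d$ steps, which is the order of its true cost in $\ell_p$. Our main classifier never calls the oracle at query time.

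A \emph{$k$-round classifier with $m$ measurements} sees the query $x$ only through the exact values of at most $m$ linear functionals, requested in $k$ batches. Each batch may depend on the whole training sample, on internal randomness and on the earlier answers. The classifier of \citet{EKN} has one round and $O(\log n)$ measurements.

\paragraph{Missing mass.}
Let $\X$ be $(\kappa,D)$-homogeneous and $0<s\le1$. An $s/2$-net partitions $\X$ into at most $\kappa(2/s)^D$ cells of diameter at most $s$. Since $p(1-p)^N\le1/N$ for $p\in[0,1]$, summing over the cells gives
\begin{equation}\label{eq:mm}
\P\big(\dist(X,\{X_1,\dots,X_N\})>s\big)\le\kappa(2/s)^D/N .
\end{equation}

\section{Main Results}\label{sec:main}

Our learner (Algorithm~\ref{alg:learn}) has a single parameter, the number $q\ge1$ of inner products it may spend on a query. Define
\[
q_0(D,\alpha,\beta)=1+16D\ln\frac{20D\,((2+\beta)\alpha+D)}{\alpha},
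\]
so that $q_0(D,\alpha,0)=O(D\log(2D/\alpha))$.

\begin{theorem}\label{thm:main}
For every norm on $\R^d$, Algorithm~\ref{alg:learn} runs in time $O(q\min\{2^q,\log n\}\,dn)$. Its output $h_n$ is evaluated with at most $q$ inner products, in time $O(qd)$. These are worst-case bounds with absolute constants. If $\X$ is $(\kappa,D)$-homogeneous, then the following hold.
\begin{itemize}
\item[(a)] Under the smoothness and margin conditions, if $q\ge q_0(D,\alpha,\beta)$, then
\[
\E[\Ex(h_n)]\le C\,n^{-\frac{\alpha(1+\beta)}{(2+\beta)\alpha+D}} .
\]
In particular, smoothness alone gives the rate $n^{-\alpha/(2\alpha+D)}$.
\item[(b)] If in addition strong density holds and $\alpha\beta<D$, then
\[
\E[\Ex(h_n)]\le C\,n^{-\frac{\alpha(1+\beta)}{2\alpha+D}} .
\]
\item[(c)] For arbitrary $\eta$, if $q=q(n)\ge q_0(D,1,0)$ for all large $n$, then $\E[\Ex(h_n)]\to0$.
\end{itemize}
The constant $C$ depends only on $\alpha,L,\beta,b,\kappa,D$ and, in (b), on $c_0$.
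\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
\textbf{Method}&\textbf{Distance}&\textbf{Query cost}&\textbf{Rate exponent}\\\hline
LSH&$\ell_p$, $p\le2$&$O(\log n)$ inner products&$\alpha/(2d+6)$\\
Projection tree&$\ell_2$&$O(\log n)$ inner products&$1/(2+O(D\log D))$\\
Nets&any metric&$2^{O(D)}\log n$ distances&$\alpha/(2\alpha+D)$\\
Theorem~\ref{thm:main}&any norm&$O(D\log(2D/\alpha))$ inner products&$\alpha/(2\alpha+D)$
\end{tabular}
\caption{Query cost and accuracy for $\beta=0$. The first three rows are from \citet{EKN}, \citet{KD12} (for $\alpha=1$), and \citet{Kpo09,KV17}. Regression bounds are converted by the plug-in inequality.}
\label{tab:cmp}
\end{table}

\paragraph{Remark.}
Table~\ref{tab:cmp} compares the theorem with earlier work. For constant $q$, training takes time $O(dn)$ and a query takes time $O(d)$. If nothing is known about the distribution, one may let $q$ grow arbitrarily slowly. For example, $q=\lceil\frac12\log\log n\rceil$ gives training time $o(dn\log n)$, query time $O(d\log\log n)$, and all the rates above simultaneously. Taking $D=d$ covers the setting of \citet{EKN} and answers their question. The exponents in (a) and (b) are the minimax exponents of \citet{AT07} under mild and strong density, respectively; their margin condition differs from ours in exempting the set $\{\psi=0\}$. We have not optimized the constants.

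\medskip
The next theorem shows that $q_0(D,\alpha,0)$ has the right order. Let $\mathcal P$ be the class of distributions with $(\kappa,D)$-homogeneous support that satisfy the smoothness condition.

\begin{theorem}\label{thm:rounds}
Fix $\alpha$, $L>0$, $D$, $\kappa\ge2\cdot3^D$ and an integer $k\ge1$. Put
\[
\tau=\frac{D}{D+2},\qquad \theta_k=\min\Big\{\frac{\alpha}{2\alpha+D},\ \frac\alpha D\,(1-\tau^k)\Big\}.
\]
\begin{itemize}
\item[(a)] For every $d$ and every norm, some learner produces a $k$-round classifier with $O(k\log^2n)$ measurements and expected excess risk $O(n^{-\theta_k})$. The bound is uniform over $\mathcal P$, $d$ and the norm.
\item[(b)] In $\ell_\infty^d$ with $d\ge32n$, every learner that produces $k$-round classifiers with $n^{o(1)}$ measurements has expected excess risk at least $n^{-\theta_k-o(1)}$ on some member of $\mathcal P$.
\end{itemize}
\end{theorem}

\paragraph{Remark.}
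The exponent $\theta_k$ equals $\alpha/(2\alpha+D)$ exactly when $\tau^k\le2\alpha/(2\alpha+D)$. A classifier with $q$ measurements has at most $q$ rounds. Hence attaining the minimax exponent in all normed spaces requires
\[
q\ \ge\ \frac{\ln(1+D/(2\alpha))}{\ln(1+2/D)}\ \ge\ \frac D2\ln\Big(1+\frac D{2\alpha}\Big),
\]
which matches Theorem~\ref{thm:main} up to an absolute constant. One round falls short whenever $D^2>4\alpha$. The lower bound concerns measurements rather than running time, and it allows unlimited computation.

\paragraph{Open problem.}
What is the optimal $k$-round exponent in $\ell_p^d$ for $2<p<\infty$ and unrestricted $d$?

\medskip
Theorem~\ref{thm:main} rests on a collision bound that holds in every norm. For a finite set $W$ and an integer $M\ge1$, let $\mathcal H(W,M)$ be the law of the functional
\begin{equation}\label{eq:family}
f=\frac1M\sum_{i=1}^M\zeta_i\,\phi_{u_i-v_i},
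\end{equation}
where $u_i,v_i$ are uniform on $W$, $\zeta_i$ is uniform on $[-1,1]$, and all are independent. Note that $|f(x)|\le\nrm x$ for all $x$.

\begin{theorem}\label{thm:hash}
Let $W$ be a $\rho$-separated, $(\kappa,D)$-homogeneous set of $\nu$ points, with diameter at most $1$ and $\rho\ge2^{-\ell}$. Let $K=\kappa\,96^D$, let $\nu^{1/(2D)}\le M\le2\nu^{1/(2D)}$, and draw $f\sim\mathcal H(W,M)$.
\begin{itemize}
\item[(a)] For independent uniform $y,y'\in W$, we have $\P(|f(y)-f(y')|\le8\rho)\le2K\ell\,\nu^{-1/(4D)}$.
\item[(b)] With probability at least $1/2$, no interval of length $8\rho$ contains the images of more than $2\sqrt{K\ell}\,\nu^{1-1/(8D)}$ points of $W$.
\end{itemize}
\end{theorem}

\section{Hash tree based Learner}\label{sec:learner}

The learner builds nets on a subsample and indexes each of several nets by a tree of hash functions. A tree sends a query to a nearby net point. Net points are then grouped into coarser cells, each cell is labeled by a vote, and the two scales are chosen by validation.

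Two facts keep the trees shallow. By Theorem~\ref{thm:hash}, one inner product shrinks the \emph{logarithm} of a large bucket's size by a factor $1-\Omega(1/D)$. Moreover, the sample resolves $\X$ at a scale that is finer, by a power of $n$, than the scale at which votes are taken. We can therefore afford to locate the query only up to a factor that is a small power of $n$.

\begin{algorithm}[ht]
\caption{Hash tree based learner}\label{alg:learn}
\begin{algorithmic}[1]
\Require sample $S$, budget $q$
\State replace $q$ by $\min\{q,\lceil\sqrt\ell\rceil\}$; take disjoint subsamples $S_1,S_2,S_3$ of size $\lfloor n/3\rfloor$
\State from $S_1$, build the set $P$, the nets $\Net_j$ and the maps $\pi_j$ (Section~\ref{sec:nets})
\For{each multiple $i$ of $\lceil\ell/2^q\rceil$ in $\{0,\dots,\ell\}$}
\State build the tree $T_i$ (Section~\ref{sec:tree}); abandon this $i$ if $dn$ steps do not suffice
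\State compute $Z_i(x)$ by Algorithm~\ref{alg:query} for all points $x$ of $S_2$ and $S_3$
\For{$j=0,\dots,\ell$}
\State let $Z_{ij}=\pi_j\circ Z_i$, where $\pi_j(\bot)=\bot$
\State \emph{plain candidate:} label each $z\in\Net_j\cup\{\bot\}$ by the majority of the points of $S_2$ with $Z_{ij}(x)=z$
\State \emph{pooled candidate:} label each $z\in\Net_j$ by the majority of the points of $S_2$ with $Z_{ij}(x)\in B(z,3\cdot2^{-j})$, and label $\bot$ by $0$
\EndFor
\EndFor
\State \Return the classifier with fewest errors on $S_3$, among the candidates and the constant $0$
\end{algorithmic}
\end{algorithm}

A candidate predicts the label of $Z_{ij}(x)$. Tied or empty votes give the label $0$.

\begin{algorithm}[ht]
\caption{The locator $Z_i$}\label{alg:query}
\begin{algorithmic}[1]
\Require tree $T_i$ with $\rho=2^{-i}$, query $x$
\State start at the root
\While{the current node is not a leaf}
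\State compute $a=\lfloor f(x)/(4\rho)\rfloor$, where $f$ is the node's functional
\State move to child $a$ if it exists; otherwise \Return $\bot$
\EndWhile
\State \Return the point stored at the leaf
\end{algorithmic}
\end{algorithm}

\subsection{Nets}\label{sec:nets}

We use the standard insertion procedure for net hierarchies \citep{KL04,BKL06}. Process the points $x$ of $S_1$ in order. For each $j=0,\dots,\ell$, if $\Net_j$ has a member within $2^{-j}$ of $x$, call one such member $\pi_j(x)$. Otherwise add $x$ to $\Net_j$ and set $\pi_j(x)=x$. Thus $\Net_j$ is $2^{-j}$-separated and $|\Net_0|=1$. The \emph{parent} of $u\in\Net_{j+1}$ is $\pi_j(u)$.

To insert $x$, compute the sets $C_j=\Net_j\cap B(x,3\cdot2^{-j})$ in order of increasing $j$. Every member of $C_{j+1}$ has its parent in $C_j$, so only the children of $C_j$ need to be examined. When $x$ joins $\Net_j$, record the pairs $(x,z)$ with $z\in C_j$ for use in the pooled votes.

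Stop after $\lceil n/(3\ell)\rceil$ insertions or $n$ oracle calls, whichever comes first, and discard any unfinished insertion. Let $P$ be the set of inserted points. If $\X$ is $(\kappa,D)$-homogeneous, then $|C_j|\le\kappa6^D$ and each net point has at most $\kappa4^D$ children. Consequently,
\begin{equation}\label{eq:P}
P\text{ contains the first }\lfloor c\,n/\ell\rfloor\text{ points of }S_1,\qquad c=c(\kappa,D)>0 .
\end{equation}

\subsection{Hash family}\label{sec:tree}

Fix $i$ and put $\rho=2^{-i}$. The tree $T_i$ has depth $q$. Each node holds a set $W$, and the root holds $\Net_i$. An internal node also holds a functional $f$. Its children are the nonempty sets among
\[
W_a=\{y\in W:\ 4\rho a-2\rho\le f(y)<4\rho a+6\rho\},\qquad a\in\mathbb Z .
\]
Every point of $W$ belongs to exactly two children. Writing $\nu=|W|$, we treat a node according to its depth.
\begin{itemize}
\item \emph{Depth below $q-1$.} For each power of two $M\le2\nu$, draw $2\ell$ independent functionals from $\mathcal H(W,M)$. Among all of them, keep one that minimizes $\max_a|W_a|$.
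\item \emph{Depth $q-1$.} Draw $f=\nu^{-2}\sum_{u,v\in W}\zeta_{uv}\phi_{u-v}$, with independent uniform $\zeta_{uv}\in[-1,1]$. Repeat until
\begin{equation}\label{eq:sep}
|f(y)-f(y')|\ge\nu^{-4}\nrm{y-y'}\qquad\text{for all }y,y'\in W .
\end{equation}
\item \emph{Depth $q$.} The node is a leaf and stores any one point of its set.
\end{itemize}
After the origin is moved to a sample point, the indices $a$ of the children have $O(\ell)$ bits. We store them in a dictionary of \citet{HMP01}, which for $\nu$ word-size keys has construction time $O(\nu\log\nu)$ and constant worst-case lookup time.

\section{Proof of Theorem~\ref{thm:hash}}\label{sec:pf-hash}

We use the following consequence of the triangle inequality:
\begin{equation}\label{eq:norming}
\nrm{z'-z}\le\tfrac14\nrm z\quad\Longrightarrow\quad\phi_{z'}(z)\ge\nrm{z'}-\nrm{z'-z}\ge\tfrac12\nrm z .
\end{equation}
Call a pair $(y,y')$ \emph{caught} if $\phi_{u_i-v_i}(y-y')\ge\frac12\nrm{y-y'}$ for some $i$ in \eqref{eq:family}. We first bound the mass of the pairs that are not caught.

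Fix $j\in\{0,\dots,\ell-1\}$. Partition $W$ by assigning each point to a nearest member of a $2^{-j}/32$-net, and let $p_A=|A|/\nu$ for each cell $A$. Write $A\sim A'$ if $\dist(A,A')\le2^{-j}$. For fixed $A$, the centers of the cells $A'\sim A$ form a set of diameter at most $3\cdot2^{-j}$. Hence there are at most $K$ such cells.

Suppose that $y\in A$, $y'\in A'$ and $2^{-j-1}<\nrm{y-y'}\le2^{-j}$. Then $A\sim A'$. If some $(u_i,v_i)$ lies in $A\times A'$, then $u_i-v_i$ is within $2^{-j}/8$ of $y-y'$, and the pair is caught by \eqref{eq:norming}. So the probability that a uniform pair is at this scale and is not caught is at most
\[
\sum_{A\sim A'}p_Ap_{A'}\,e^{-Mp_Ap_{A'}}
\le\sum_{A\sim A'}\sqrt{\frac{p_Ap_{A'}}M}
\le\sum_{A\sim A'}\frac{p_A+p_{A'}}{2\sqrt M}\le\frac K{\sqrt M}.
\]
Here the sums are over ordered pairs, and we used $\sqrt s\,e^{-s}\le1$. Every pair of distinct points is at one of the $\ell$ scales.

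Put $w=\nu^{1/(4D)}$, so that $w^2\le M\le2w^2$. The event $|f(y-y')|\le8\rho$ is covered by three cases.
\begin{enumerate}
\item $\nrm{y-y'}\le w^3\rho$. By homogeneity this has probability at most $\kappa(2w^3)^D/\nu\le\kappa2^D/w$.
\item The points are distinct and the pair is not caught. This has probability at most $K\ell/w$.
\item The pair is caught by some index $i$, $\nrm{y-y'}>w^3\rho$, and $|f(y-y')|\le8\rho$. Condition on all the points, take the first such $i$, and condition on all coefficients except $\zeta_i$. Then $f(y-y')$ is uniform on an interval of length at least $w^3\rho/M$. So this case has probability at most $16M/w^3\le32/w$.
\end{enumerate}
Since $\kappa2^D+32\le K$, part (a) follows.

By (a) and Markov's inequality, with probability at least $1/2$ at most $4K\ell\nu^2/w$ ordered pairs satisfy $|f(y-y')|\le8\rho$. An interval of length $8\rho$ that contains the images of $s$ points accounts for $s^2$ such pairs. Hence $s\le2\nu\sqrt{K\ell/w}$, which is (b). \qed

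\section{Proof of Theorem~\ref{thm:rounds}(a)}

We need a standard oracle inequality \citep[cf.][]{MN06}. A short proof is given in Appendix~\ref{app:erm}.

\begin{lemma}\label{lem:erm}
Assume the margin condition. Let $\hat h$ minimize the number of errors on $N$ independent examples over a fixed finite class $\mathcal F$. For every $t\in(0,1]$,
\[
\E[\Ex(\hat h)]\le2\min_{h\in\mathcal F}\Ex(h)+bt^{1+\beta}+\frac{4\ln|\mathcal F|}{Nt}.
\]
\end{lemma}

In this section constants may depend on $k,\alpha,L,\kappa,D$, and $P$ denotes the set of points in the first half of the sample.

\paragraph{A norming family.}
Let $W\subseteq P$ have diameter at most $R$, and let $0<t\le R$. For each $a\in\{t,2t,4t,\dots\}$ with $a\le R$, take an $a/8$-net of $W$. Collect the functionals $\phi_{u-v}$ over all pairs of its points with $\nrm{u-v}\le3a$. Their total number is at most $\sum_a\kappa(8R/a)^D\kappa48^D\le C(R/t)^D$. Let $\Phi$ be the linear map with these functionals as coordinates. Then
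\begin{equation}\label{eq:Phi}
\nrm{\Phi z}_2\le C(R/t)^{D/2}\nrm z,\qquad \nrm{\Phi(y-y')}_2\ge\tfrac12\nrm{y-y'}
\end{equation}
for all $z\in\R^d$ and all $y,y'\in W$ with $\nrm{y-y'}\ge t$. The second inequality is \eqref{eq:norming}, applied at the scale $a$ with $a\le\nrm{y-y'}<2a$.

\paragraph{Known distance to the sample.}
Fix $s\in(0,1]$ and put $t_i=s^{1-\tau^i}$. Since $(1-\tau)D/2=\tau$, we have
\begin{equation}\label{eq:ti}
s\,(t_{i-1}/t_i)^{D/2}=t_i .
\end{equation}
Suppose that $x\in\X$ is within $s$ of some $y\in P$. In round $i$ we find $c_i\in P$ with $\nrm{x-c_i}\le A_it_i$, where the $A_i$ are constants. For $i=0$, any point of $P$ works with $A_0=1$.

In round $i$, let $W=P\cap B(c_{i-1},(A_{i-1}+1)t_{i-1})$, which contains $y$. Form $\Phi$ with $R=2(A_{i-1}+1)t_{i-1}$ and $t=t_i$. Measure $G\Phi x$, where $G$ is a normalized Gaussian matrix with $O(\log n)$ rows. These matrices are drawn during training, independently for each $s$, $i$ and $c_{i-1}$. By the Johnson--Lindenstrauss lemma, with probability at least $1-n^{-2}$ the matrix $G$ changes each length $\nrm{\Phi(x-c)}_2$, $c\in W$, by a factor in $[\frac12,\frac32]$.

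Let $c_i\in W$ minimize $\nrm{G\Phi x-G\Phi c_i}_2$. On the event above, $\nrm{\Phi(x-c_i)}_2\le3\nrm{\Phi(x-y)}_2$. By \eqref{eq:Phi} and \eqref{eq:ti},
\[
\nrm{\Phi(y-c_i)}_2\le4\nrm{\Phi(x-y)}_2\le Ct_i .
\]
The second part of \eqref{eq:Phi} now gives $\nrm{y-c_i}\le\max\{1,2C\}\,t_i$. Since $s\le t_i$, this defines $A_i$.

\paragraph{Unknown distance.}
Run the procedure for all $s=2^{-j}$, $0\le j\le\ell$, in the same $k$ rounds. This takes $O(k\log^2n)$ measurements. Call the outputs $z_j$, and put $a_j=A_k2^{-j(1-\tau^k)}$. Select the largest $\hat\jmath$ such that $\nrm{z_{\hat\jmath}-z_j}\le2a_j$ for all $j\le\hat\jmath$. This selection, which is Lepski's rule, needs no further measurement.

Let $j^*$ be the largest $j\le\ell$ with $2^{-j}\ge\dist(x,P)$. With probability at least $1-k(\ell+1)n^{-2}$, we have $\nrm{x-z_j}\le a_j$ for all $j\le j^*$. In that case $\hat\jmath\ge j^*$, and
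\[
\nrm{x-z_{\hat\jmath}}\le3a_{j^*}\le C\,(\dist(x,P)+1/n)^{1-\tau^k}.
\]

\paragraph{Labels.}
Let $r=n^{-1/(2\alpha+D)}$, and let $Z(x)$ be a point nearest to $z_{\hat\jmath}$ in a fixed $r$-net of $P$. Since $\alpha(1-\tau^k)<D$, integrating \eqref{eq:mm} gives
\[
\E\nrm{X-Z(X)}^\alpha\le C\big(r^\alpha+n^{-\alpha(1-\tau^k)/D}\big).
\]
Label the values of $Z$ by majority vote on the second half of the sample. This minimizes the empirical error over a class of at most $2^{\kappa r^{-D}}$ classifiers. The class contains $h^*\circ Z$, which differs from $h^*$ only where $|\psi(x)|\le2L\nrm{x-Z(x)}^\alpha$. Lemma~\ref{lem:erm} with $\beta=0$, $b=1$ and $t=r^\alpha$ gives expected excess risk $O(n^{-\theta_k})$. \qed

\section{Proof of Theorem~\ref{thm:rounds}(b)}

We perturb the leaves of a tree by independent Gaussian vectors. The perturbed set is still $D$-dimensional, but to the learner an unseen leaf carries fresh noise in every coordinate.

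\paragraph{The distributions.}
Let $H=\lceil\log8n\rceil$. Use one coordinate for each nonempty binary string of length at most $H$. There are fewer than $32n$ such strings, and we ignore the remaining coordinates. For $\omega\in\{0,1\}^H$, write $\omega|j$ for its prefix of length $j$, and put
\[
v_\omega=\frac12\sum_{j=1}^H2^{-j/D}e_{\omega|j},\qquad x_\omega=v_\omega+\sigma g_\omega,\qquad\sigma=\frac{2^{-H/D}}{32\sqrt H}.
\]
Here the $e_{\omega|j}$ are coordinate vectors and the $g_\omega$ are independent standard Gaussian vectors. Let $\mathcal G$ be the event that all entries of all $g_\omega$ are at most $4\sqrt H$ in absolute value. Then $\P(\mathcal G^c)\le4^{H+1}e^{-8H}\le1/8$.

On $\mathcal G$, if $\omega$ and $\omega'$ first differ at position $j$, then
\[
\tfrac14\,2^{-j/D}\le\nrm{x_\omega-x_{\omega'}}_\infty\le\tfrac34\,2^{-j/D}.
\]
In an $r$-separated subset of diameter at most $R$, the positions of first difference therefore lie in an interval of length $D\log(3R/r)$. The bits at these positions distinguish the points, so the subset has at most $2(3R/r)^D$ elements. Thus $\{x_\omega\}$ is $(\kappa,D)$-homogeneous and has diameter at most $1$.

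For a position $J$ chosen below, let $X=x_\omega$ with $\omega$ uniform, and set
\[
\psi(x_\omega)=\eps\,(2\omega_J-1),\qquad\eps=\min\{1,\ L(2^{-J/D}/4)^\alpha\}.
\]
On $\mathcal G$ this distribution belongs to $\mathcal P$. The excess risk of a classifier is $\eps$ times the probability that its output differs from $\omega_J$.

\paragraph{Removing the sample.}
Draw the vectors $g_\omega$, the training sample and a test index $\omega$, without conditioning on $\mathcal G$. The test index occurs in the sample with probability at most $n2^{-H}\le1/8$. When it does not occur, its noise vector is independent of the sample. So the error probability changes by at most $1/8$ if we replace the test point by $v_\omega+\sigma g$, with a fresh Gaussian vector $g$.

The sample is now independent of $(\omega,g)$. Condition on it and on the internal randomness, so that the classifier is deterministic. By Gram--Schmidt, we may assume that all its functionals, across all rounds, are orthonormal. Let $A_i$ be the matrix of round $i$, which has at most $m=n^{o(1)}$ rows. Given $\omega$ and the earlier answers, the answer in round $i$ has law $N(A_iv_\omega,\sigma^2I)$. Denote by $\mathbf P$ the joint law of $\omega$ and all the answers.

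\paragraph{What one round reveals.}
Put $\Lambda=\log(2^{16}kmH)=o(H)$, and define
\[
u_0=H,\qquad u_i=\lfloor\tau(u_{i-1}-\Lambda)\rfloor,\qquad J_i=H-u_i .
\]
Then $u_i=(\tau^i-o(1))H$. For large $n$ we have $0=J_0<J_1<\dots<J_k<H$, and we take $J=J_k+1$.

Let $v_\omega^{(i)}$ be the part of the sum defining $v_\omega$ with $j\le J_i$. Define $\mathbf Q$ like $\mathbf P$, except that the answer in round $i$ has law $N(A_iv^{(i)}_\omega,\sigma^2I)$. Under $\mathbf Q$, the first $i$ answers depend on $\omega$ only through $\omega|J_i$. In particular, the output is independent of $\omega_J$ and is wrong with probability $1/2$.

For the same reason, under $\mathbf Q$ the bits after position $J_{i-1}$ are uniform given $A_i$ and $\omega|J_{i-1}$. The squared lengths of the columns of $A_i$ sum to at most $m$. Hence, for $j>J_i$,
\[
\E_{\mathbf Q}\nrm{A_ie_{\omega|j}}_2^2\le m\,2^{-(j-J_{i-1})}.
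\]
By Minkowski's inequality,
\[
\Big(\E_{\mathbf Q}\nrm{A_i(v_\omega-v^{(i)}_\omega)}_2^2\Big)^{1/2}
\le\frac{\sqrt m}2\sum_{j>J_i}2^{-j/D-(j-J_{i-1})/2}
\le2\sqrt m\;2^{-J_i/D-(J_i-J_{i-1})/2}.
\]
The chain rule for relative entropy, together with $1+2/D=1/\tau$, now gives
\[
\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)
=\sum_{i=1}^k\frac{\E_{\mathbf Q}\nrm{A_i(v_\omega-v^{(i)}_\omega)}_2^2}{2\sigma^2}
\le2^{11}mH\sum_{i=1}^k2^{u_i/\tau-u_{i-1}}\le\frac1{32}.
\]
By Pinsker's inequality, $\mathbf P$ and $\mathbf Q$ are within $1/8$ in total variation.

In the original experiment, the probability that $\mathcal G$ holds and the output is wrong is therefore at least $\frac12-\frac18-\frac18-\frac18=\frac18$. So some realization of the noise in $\mathcal G$ gives expected excess risk at least
\[
\eps/8=n^{-\alpha(1-\tau^k)/D-o(1)} .
\]

\paragraph{The statistical term.}
It remains to prove a lower bound of order $n^{-\alpha/(2\alpha+D)}$, which is Assouad's classical argument. Take the uniform law on the unperturbed points $v_\omega$, now with $H=\lceil\frac D{2\alpha+D}\log n\rceil$. Let $\psi(v_\omega)=\pm\eps$ with independent uniform signs, where $\eps=\min\{\frac14,\frac L2\}\,2^{-\alpha H/D}$. All these distributions lie in $\mathcal P$. Two sign patterns that differ in one place give sample laws with relative entropy at most $4n2^{-H}\eps^2\le\frac14$. By Pinsker's inequality, any learner misjudges each sign with probability at least $\frac14$. Its average excess risk is thus at least $\eps/4$. \qed

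\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\paragraph{Runtime.}
A query takes at most $q$ inner products and $q$ dictionary lookups, followed by one label lookup. Building the nets takes time $O(dn)$. There are $O(\min\{2^q,\ell\})$ values of $i$. For each of them, the tree costs at most $dn$ steps, and routing $S_2$ and $S_3$ costs $O(qdn)$.

While routing, we count the labels that arrive at each value of $Z_i$. All votes and validation errors for this $i$ are sums of these counts. Since $|P|=O(n/\ell)$ and at most $n$ pairs were recorded in Section~\ref{sec:nets}, they take time $O(n)$ for all $j$ together. This proves the runtime bounds.

\paragraph{Choice of scales.}
The following lemma is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let $\X$ be $(\kappa,D)$-homogeneous, let $0<\delta<\frac12$, and let $n$ be large enough in terms of $\kappa,D,\delta$. Condition on $S_1$, and suppose that $|\Net_i|\le n^{1-2\delta}$ and $1+16D\ln(1/\delta)\le q\le\lceil\sqrt\ell\rceil$. With probability at least $1-1/n$, the tree $T_i$ is completed within $dn$ steps, and every $x$ with $\dist(x,P)\le2^{-i}$ satisfies
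\[
Z_i(x)\ne\bot,\qquad\nrm{x-Z_i(x)}\le10\,n^{4\delta}\,2^{-i}.
\]
\end{lemma}

From here on, constants depend only on the parameters listed in the theorem. Since $\Ex\le1$, we may assume that $n$ exceeds any such constant. Let $\Gamma=(2+\beta)\alpha+D$ for part (a) and $\Gamma=2\alpha+D$ for part (b). Put
\[
\eps=n^{-\alpha/\Gamma},\qquad j=\Big\lceil\frac{\log n}\Gamma\Big\rceil,\qquad r=2^{-j},\qquad\delta=\frac\alpha{20D\Gamma}.
\]
In both parts the claimed bound is $C\eps^{1+\beta}$, and we have $\eps^{1+\beta}\ge1/n$ and $r^\alpha\le\eps$.

For large $n$, the truncated budget still satisfies $q\ge1+16D\ln(1/\delta)$, and hence $2^q\ge1/\delta$. Consecutive values of $i$ in Algorithm~\ref{alg:learn} thus differ by at most $\delta\ell+1$. Also $j+10\delta\log n\le\ell$, because $1/\Gamma+10\delta<1$. So the algorithm tries some $i$ for which $\rho=2^{-i}$ satisfies
\[
rn^{-10\delta}\le\rho\le rn^{-5\delta}.
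\]
Fix this $i$. Since $n^{10\delta D}=\eps^{-1/2}$ and $n^{D/\Gamma}\le n\eps^2$,
\begin{equation}\label{eq:rho}
\rho^{-D}\le2^Dn^{D/\Gamma}\eps^{-1/2}\le2^Dn\,\eps^{3/2}.
\end{equation}
In particular $|\Net_i|\le\kappa\rho^{-D}\le n^{1-2\delta}$, so Lemma~\ref{lem:tree} applies. Its failure event adds at most $1/n$ to the expected excess risk. Off that event, since $10n^{4\delta}\rho\le r$, the map $Z=Z_{ij}$ satisfies
\begin{equation}\label{eq:loc}
\dist(x,P)\le\rho\quad\Longrightarrow\quad\nrm{x-Z(x)}\le2r .
\end{equation}

\paragraph{Validation.}
There are $O(\ell^2)$ candidates, all independent of $S_3$. By Lemma~\ref{lem:erm} with $t=\eps$, the expected excess risk of $h_n$ is at most twice that of any fixed candidate, plus
\[
b\eps^{1+\beta}+C\,\frac{\log\ell}{n\eps}.
\]
This is $O(\eps^{1+\beta})$, because $n\eps^{2+\beta}$ is a positive power of $n$: it equals $n^{D/\Gamma}$ in (a) and $n^{(D-\alpha\beta)/\Gamma}$ in (b). It remains to exhibit one good candidate.

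\paragraph{Part (a).}
The plain candidate minimizes the error on $S_2$ among all functions of $Z$. There are at most $2^{\kappa r^{-D}+1}$ of these, and $r^{-D}\le2^Dn\eps^{2+\beta}$. One of them is $h_0=h^*\circ Z$, with the label $0$ at $\bot$.

If $x\in\X$, $\dist(x,P)\le\rho$ and $h_0(x)\ne h^*(x)$, then \eqref{eq:loc} gives $|\psi(x)|\le|\psi(x)-\psi(Z(x))|\le4L\eps$. Therefore
\[
\Ex(h_0)\le b(4L\eps)^{1+\beta}+\mu\{x:\dist(x,P)>\rho\}.
\]
By \eqref{eq:mm}, \eqref{eq:P} and the first inequality in \eqref{eq:rho}, the last term has expectation at most $C\ell\,\eps^{3/2+\beta}=O(\eps^{1+\beta})$. Lemma~\ref{lem:erm} with $t=\eps$ now bounds the expected excess risk of the plain candidate by $O(\eps^{1+\beta})$.

\paragraph{Part (b).}
Take a $\rho/2$-net of $\X$. By strong density, \eqref{eq:P} and \eqref{eq:rho}, the probability that $P$ misses one of the balls of radius $\rho/2$ around its points is at most
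\[
C\rho^{-D}\exp(-cn\rho^D/\ell)\le Cn\exp(-c'\eps^{-3/2}/\ell)\le1/n .
\]
We may therefore condition on $P$ and $T_i$ and assume that $\nrm{x-Z(x)}\le2r$ for all $x\in\X$.

Fix $x\in\X$. The pooled candidate labels $x$ by a vote among the points of $S_2$ in
\[
U=\{x'\in\X:\nrm{Z(x')-Z(x)}\le3r\}.
\]
This set contains $\X\cap B(Z(x),r)$, so $\mu(U)\ge c_0r^D$. It is also contained in $B(x,7r)$. If $|\psi(x)|>28L\eps$, then throughout $U$ the function $\psi$ has the sign of $\psi(x)$ and magnitude at least $\gamma=|\psi(x)|/2$.

In that case, the variable $V=\operatorname{sign}(\psi(x))(2Y-1)\pred{X\in U}$ has $\E V\ge\gamma\mu(U)$ and $\E V^2=\mu(U)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we get $\E e^{-\gamma V/2}\le e^{-\gamma^2\mu(U)/4}$. A wrong vote requires the sum of $V$ over $S_2$ to be nonpositive. This has probability at most
\[
\exp\big(-|S_2|\gamma^2\mu(U)/4\big)\le\exp\big(-c\,\psi(x)^2/\eps^2\big).
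\]
Integrate over the sets $\{(t-1)\eps<|\psi|\le t\eps\}$, $t=1,2,\dots$, using the margin condition. The expected excess risk of the pooled candidate is then at most
\[
b(28L\eps)^{1+\beta}+\sum_{t\ge1}b\,(t\eps)^{1+\beta}e^{-c(t-1)^2}=O(\eps^{1+\beta}).
\]

\paragraph{Part (c).}
Use the scales of part (a) with $\alpha=1$, $\beta=0$ and $b=1$. Smoothness entered that proof only through the bound on $\Ex(h_0)$. Given $\gamma>0$, choose a Lipschitz function $\tilde\psi$ with $\int|\psi-\tilde\psi|\,d\mu\le\gamma$, and take instead $h_0=\pred{\tilde\psi\circ Z>0}$. If $\dist(x,P)\le\rho$ and $h_0(x)\ne h^*(x)$, then
\[
|\psi(x)|\le|\psi(x)-\tilde\psi(Z(x))|\le|\psi(x)-\tilde\psi(x)|+2r\operatorname{Lip}(\tilde\psi).
\]
Hence $\E[\Ex(h_0)]\le\gamma+o(1)$. The two applications of Lemma~\ref{lem:erm} give $\limsup_n\E[\Ex(h_n)]\le4\gamma$, and $\gamma$ was arbitrary. \qed

\appendix

\section{Proof of Lemma~\ref{lem:erm}}\label{app:erm}

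Let $\xi_h=\pred{h(X)\ne Y}-\pred{h^*(X)\ne Y}$, and let $\bar\xi_h$ be its sample mean. Then $\E\xi_h=\Ex(h)$, and the margin condition gives
\[
\E\xi_h^2=\mu\{h\ne h^*\}\le bt^\beta+\Ex(h)/t .
\]
Put $\lambda=t/2$. From $e^s\le1+s+s^2$ for $|s|\le1$, we obtain $\E e^{-\lambda\xi_h}\le\exp(-\lambda\Ex(h)/2+\lambda^2bt^\beta)$. By independence,
\[
\E\exp\big(N\lambda(\Ex(h)/2-\bar\xi_h)\big)\le\exp(N\lambda^2bt^\beta).
\]
Summing over $\mathcal F$ and applying Jensen's inequality yields
\[
\E\max_{h\in\mathcal F}\big(\Ex(h)/2-\bar\xi_h\big)\le\frac{\ln|\mathcal F|}{N\lambda}+\lambda bt^\beta .
\]
Finally, $\E\bar\xi_{\hat h}\le\min_h\E\bar\xi_h=\min_h\Ex(h)$. Adding the last two inequalities and doubling proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

We analyze the construction without its time limit, and then check that the limit is met. Put $\rho=2^{-i}$. Each point of a node passes to two children, so the sizes of all internal nodes sum to at most $2^q|\Net_i|\le2^qn^{1-2\delta}\le n$. In particular, there are at most $n$ internal nodes.

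\paragraph{Bucket sizes.}
Consider a node of depth below $q-1$ and size $\nu\ge n^\delta$. One of the values of $M$ tried there satisfies the hypothesis of Theorem~\ref{thm:hash}. By part (b) of that theorem, with conditional probability at least $1-2^{-2\ell}$, every child has size at most
\[
2\sqrt{K\ell}\,\nu^{1-1/(8D)}\le\nu^{1-1/(16D)},
\]
where the inequality holds because $n$ is large.

Next consider a node of depth $q-1$ and size $\nu$, and two distinct points $y,y'$ in it. Given all coefficients except $\zeta_{yy'}$, the value $f(y-y')$ is uniform on an interval of length $2\nu^{-2}\nrm{y-y'}$. So this pair violates \eqref{eq:sep} with probability at most $\nu^{-2}$. There are fewer than $\nu^2/2$ pairs, so each draw succeeds with probability at least $1/2$. More than $2\ell$ draws are needed with probability at most $2^{-2\ell}$.

By a union bound, with probability at least $1-1/n$ neither kind of failure occurs at any node. Assume this from now on. Children are never larger than their parent, so by induction every node of depth $t\le q-1$ has size at most
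\[
\max\big\{n^\delta,\ n^{(1-1/(16D))^t}\big\}.
\]
For $t=q-1\ge16D\ln(1/\delta)$, this equals $n^\delta$.

\paragraph{Construction time.}
A node of size $\nu$ costs $O(d\nu\ell^3)$ steps at depth below $q-1$, and $O(d\nu^2\ell)$ steps at depth $q-1$. The total is
\[
O\big(d\,\ell^3\,n^\delta\cdot2^qn^{1-2\delta}\big).
\]
Since $2^q=n^{o(1)}$, this is at most $dn$ for large $n$, uniformly in $d$.

\paragraph{Accuracy.}
Suppose that $\dist(x,P)\le\rho$. Then some $y\in\Net_i$ has $\nrm{x-y}\le2\rho$, so $|f(x)-f(y)|\le2\rho$ for every functional $f$ in the tree. If $y$ belongs to the current node and $a=\lfloor f(x)/(4\rho)\rfloor$, it follows that $y\in W_a$. By induction, the query reaches a leaf whose set contains $y$. The point $Z_i(x)$ belongs to the same set, so the functional $f$ of the leaf's parent satisfies $|f(y)-f(Z_i(x))|\le8\rho$. By \eqref{eq:sep}, $\nrm{y-Z_i(x)}\le8\rho\,n^{4\delta}$. Hence $\nrm{x-Z_i(x)}\le10\rho\,n^{4\delta}$. \qed

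\end{document}
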